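# Order-optimal source seeking for robot swarms among many power-law sources with imperfect measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reactive source-seeking swarms usually assume one source and a smooth, exactly measured field. We drop both assumptions. Any finite number of sources of unknown strengths lie in a known ball of radius $R$ in obstacle-free $\mathbb R^m$, $m\ge2$. Their signals add up and decay as $r^{-\alpha}$, and the readings carry an adversarial relative error of at most $\eta$. A team of $N$ robots with at most unit speed starts at distance $2R$ from the center and must come within $\rho\le R/2$ of one source. We determine the optimal worst-case expected time up to constant factors, for every $\alpha>0$. If $\alpha\ge m-1$, which includes the inverse-square law in space, it is of order $R$ for every fixed $\eta$, and no communication is needed. If $\alpha<m-1$ and the robots can broadcast, it is of order $R+\eta R(R/\rho)^{m-1-\alpha}/N$, uniformly for bounded $\eta$. Deterministic strategies have a different threshold. For fixed $N$ and $\eta>0$, they achieve time $O(R)$ uniformly in $\rho$ if and only if $\alpha>m$. For $\alpha<m$, they beat a blind sweep by at most a constant factor.

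## I. Introduction

### A. Motivation and aim

A swarm sent to locate a leak, a radio emitter or a radioactive fragment rarely knows how many there are. Its measurements also depart from the ideal decay law, because of calibration errors, reflections and inhomogeneous media. Such errors are systematic. Averaging does not remove them, and arbitrarily small ones can create false maxima.

Bautista et al. [1] show that a sufficiently compact, non-degenerate swarm can compute an ascending direction distributively and follow it to the source. They name power laws with exponents $2\le\alpha\le3$ among the signals of physical interest. Their analysis needs a single maximum, and they leave the effect of imperfect measurements for future work.

This paper addresses the question behind both restrictions. *How fast can any swarm reach a source when there may be arbitrarily many of them and the readings have limited precision?*

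### B. Overview of the results

Let $\rho$ be the distance at which a source counts as found. The optimal worst-case times have the following orders, in units of the time needed to travel a distance $R$.

| Decay exponent | Randomized strategies | Deterministic strategies, fixed $\eta>0$ |
|---|---|---|
| $\alpha>m$ | $1$ | $1$ |
| $\alpha=m$ | $1$ | at least $1+(R/\rho)^{c}/N$, for some $c>0$ |
| $m-1\le\alpha<m$ | $1$ | $1+(R/\rho)^{m-1}/N$ |
| $0<\alpha<m-1$ | $1+\eta\,(R/\rho)^{m-1-\alpha}/N$ | $1+(R/\rho)^{m-1}/N$ |

No constant depends on the number, the strengths or the arrangement of the sources. The lower bounds allow a central computer with unlimited memory. Every entry is sharp up to constants except the deterministic one for $\alpha=m$, whose exponent we do not determine.

A heuristic explains the two thresholds. Spread $n$ equal sources evenly over the unit ball. One of them stands out from the others by a relative amount $\eta$ only within a distance of about $s=(\eta n)^{-1/\alpha}$. If $\alpha<m$, the total volume $ns^m$ of these visible regions tends to zero, and they can be kept off any path known in advance. If $\alpha<m-1$, their total cross-section $ns^{m-1}$ also tends to zero, and even a random path misses them. The main task is to find strategies for which no arrangement is harder, including unequal sources clustered at many scales.

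### C. Existing solutions: comparisons and trade-offs

Field-climbing methods estimate a gradient or an ascending direction from the readings of a formation [1]–[3]. They are simple and reactive, and stochastic approximation extends them to random noise, with convergence to a possibly local maximum [4]. Exact power-law sums in the plane have no spurious maxima because they are subharmonic, a fact used in [5] to study their gradient lines. This property does not survive the errors considered here.

Several sources are treated in [6], where minimalist robots encapsulate diffusive sources, and in [7]–[9], where the robots learn a model of the field. These works address richer tasks than ours, such as finding all the sources. We know of no earlier matching bounds on the search time that are uniform in the number of sources and allow worst-case errors.

The closest result is due to Cabello and Giannopoulos [10]. They reach a single target deterministically, with constant competitive ratio, when its distance can be read up to a constant factor. This is essentially our problem with one source. Theorem 3 shows that, for fixed $N$, deterministic linear time survives superposition exactly when $\alpha>m$. Parallel search without any signal is studied in [11].

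We use several known ideas. Random steps at many scales appear in Lévy foraging [12] and in blind optimization [13]. Lemma 2 adapts the second-moment argument that relates projections to capacity [14], [15]. The link between the growth of a measure and the smoothness of its potential, behind Lemma 4, is classical [16]. The lower bounds follow the adversary method of information-based complexity [17].

### D. Advances over the single-source theory

Compared with [1], this paper provides the following.

- **Many sources and rough fields.** For $\alpha\ge m-1$, one comparison-based strategy has linear expected time, even if the readings are wrong by a large constant factor. This covers all exponents $2\le\alpha\le3$ in the plane and in space.
- **The price of imprecision.** For $\alpha<m-1$, the error and the swarm size enter the optimal order only through $\eta/N$.
- **Limits for every controller.** The lower bounds hold for every formation, estimator and morphing rule with bounded speed.

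The cost is that our robots know their positions and remember readings, so they are not purely reactive.

### E. Organization

Section II formulates the problem. Section III introduces random chords and treats $\alpha\ge m-1$. Section IV treats $\alpha<m-1$, and Section V treats deterministic strategies. Section VI specializes the results to physical signals, and Section VII concludes. Three technical proofs are in the Appendix.

## II. Preliminaries and problem formulation

### A. Notation

Throughout, $m\ge2$. We write $B(x,r)$ for a closed ball, $|E|$ for the Lebesgue measure of a set, and $E_w$ for its closed $w$-neighborhood. A *dyadic* number is an integer power of two.

Positive constants $c,C$ may change from line to line. They depend only on $m$, $\alpha$ and an upper bound $\eta_0$ for $\eta$. In Section V they may also depend on $\eta$ itself. We write $X\asymp Y$ if $cY\le X\le CY$.

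### B. Robot dynamics and strategies

The robots are single integrators,
$$\dot p_i=u_i,\qquad \|u_i\|\le1,\qquad i=1,\dots,N.$$
They start at a base $p_0$ with $\|p_0\|=2R$ and read a scalar field along their paths.

A *deterministic strategy* assigns paths to each field, subject only to causality. That is, if a second field agrees with the first along the paths that the first produces during $[0,t]$, then both produce the same paths during $[0,t]$. A *randomized strategy* is a random choice of a deterministic one, independent of the field. Strategies may depend on $m,\alpha,\eta,R,\rho$ and $N$.

### C. The scalar field and problem statement

**Definition 1.** Let $y_1,\dots,y_n\in B(0,R)$ be sources with strengths $a_j>0$, where $n\ge1$ is arbitrary. Set
$$\mu=\sum_j a_j\delta_{y_j},\qquad U(p)=\sum_j a_j\|p-y_j\|^{-\alpha}.$$
A *signal* is any function $\sigma$, continuous away from the sources, such that
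$$U\le\sigma\le(1+\eta)U. \tag{1}$$

Since the strengths are unknown, two-sided relative errors reduce to (1) by rescaling. We do not require $\eta$ to be small.

**Problem 1 (Source seeking).** Given $0<\rho\le R/2$, let $\tau$ be the first time at which some robot is within distance $\rho$ of some source. Determine
$$T_{\rm det}=\inf_{\text{deterministic}}\ \sup_{\mu,\sigma}\ \tau,\qquad T_{\rm ran}=\inf_{\text{randomized}}\ \sup_{\mu,\sigma}\ \mathbb E\,\tau .$$

The mission ends at time $\tau$. A blind sweep along $C(R/\rho)^{m-1}$ parallel segments, shared among the robots, always succeeds. Therefore
$$\frac R2\le T_{\rm ran}\le T_{\rm det}\le CR\Big(1+\frac{(R/\rho)^{m-1}}N\Big). \tag{2}$$

**In all strategies and proofs we choose units in which $R=1$.** If $\Gamma$ is the union of the paths up to a time $t\ge1/2$, covering each path by balls gives
$$|\Gamma_w|\le CNt\,w^{m-1},\qquad 0<w\le1. \tag{3}$$

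All our lower bounds use the next observation, where $\bar\eta=\min\{\eta,1\}$.

**Lemma 1 (Indistinguishable fields).** *Let $f$ be positive and continuous, and let $F$ be a closed set without sources on which $|U-f|\le\bar\eta f/3$. Then some signal for these sources equals $(1+\bar\eta/3)f$ on $F$.*

*Proof.* On $F$, the ratio $(1+\bar\eta/3)f/U$ lies between $1$ and $(1+\bar\eta/3)/(1-\bar\eta/3)\le1+\eta$. Extend it continuously to $\mathbb R^m$ with values in $[1,1+\eta]$ by Tietze's theorem, and multiply by $U$. ∎

## III. Source seeking along random chords

### A. Hitting probability of a random chord

**Definition 2.** A *random chord of scale $r$ about $b$* is the segment
$$\{b+z+te:\ |t|\le2r\},$$
where $e$ is a uniform unit vector and $z$ is uniform in the $(m-1)$-dimensional disc of radius $2r$ orthogonal to $e$.

The chord contains the intersection of its line with $B(b,2r)$. It meets a ball of radius $s$ contained in $B(b,2r)$ with probability $(s/2r)^{m-1}$. The next lemma controls how much such balls can shadow each other.

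**Lemma 2 (Chord estimate).** *Consider finitely many points $y_j\in B(b,r)$, weights $w_j>0$ with sum $M$, and radii $0<s_j\le r$. Suppose that*
$$\sum_l w_l\max\{\|y_j-y_l\|,s_j\}^{1-m}\le\Lambda\qquad\text{for all }j. \tag{4}$$
*For a random chord of scale $r$ about $b$, let $E_j$ be an event on which the chord meets $B(y_j,s_j)$, with $\mathbb P(E_j)\ge\theta(s_j/r)^{m-1}$. Then*
$$\mathbb P\Big(\bigcup_jE_j\Big)\ge\frac{c\,\theta^2M}{\Lambda r^{m-1}}.$$

*Proof.* Let $X=\sum_jw_js_j^{1-m}\mathbf 1_{E_j}$, so that $\mathbb EX\ge\theta Mr^{1-m}$.

Suppose that $s_j\le s_l$. For each direction $e$, the chord meets $B(y_j,s_j)$ with probability $(s_j/2r)^{m-1}$. It can meet both balls only if the projection of $y_j-y_l$ orthogonal to $e$ has length at most $2s_l$. This condition on $e$ has probability at most $C\min\{1,s_l/\|y_j-y_l\|\}^{m-1}$. Hence, for all $j$ and $l$,
$$\mathbb P(E_j\cap E_l)\le Cr^{1-m}(s_js_l)^{m-1}\max\{\|y_j-y_l\|,s_j,s_l\}^{1-m}.$$
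By (4), $\mathbb EX^2\le Cr^{1-m}M\Lambda$. The claim follows from $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

In the rest of this section $\alpha\ge m-1$, and each source may have its own exponent $\alpha_j\in[m-1,\alpha]$. Thus $U(p)=\sum_ja_j\|p-y_j\|^{-\alpha_j}$, with $U=\infty$ at the sources. For a point $b$ that is not a source, define
$$W(r)=\sum_{y_j\in B(b,r)}a_jr^{-\alpha_j}\le U(b).$$

**Lemma 3 (A chord improves the reading).** *For every $\lambda\ge U(b)$, a random chord of scale $r$ about $b$ contains a point where $U\ge\lambda$ with probability at least $cW(r)/\lambda$.*

*Proof.* We may assume $W(r)>0$. Give the sources in $B(b,r)$ the weights $w_j=a_jr^{m-1-\alpha_j}$, whose sum is $M=r^{m-1}W(r)$. Put $\Lambda=6^\alpha\lambda$.

The left side of (4) is continuous in $s_j$. It tends to infinity as $s_j\to0$, because of the term $l=j$, and it is at most $W(r)\le\Lambda$ for $s_j=r$. Choose $s_j\in(0,r]$ so that equality holds in (4).

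If $x\in B(y_j,s_j)$ and $y_l\in B(b,r)$, then $\|x-y_l\|\le3r$ and $\|x-y_l\|\le2\max\{\|y_j-y_l\|,s_j\}$. Since $m-1\le\alpha_l\le\alpha$,
$$U(x)\ge3^{-\alpha}\sum_lw_l\|x-y_l\|^{1-m}\ge6^{-\alpha}\Lambda=\lambda .$$
Apply Lemma 2 to the events that the chord meets these balls, with $\theta=2^{1-m}$. ∎

### B. Linear time from comparisons

The robot does not know which scales contribute to its reading, so it samples all of them.

**Strategy 1.** Keep an *anchor* $b$, initially $p_0$, and repeat the following *probe*.

1. Draw a dyadic $r\in[\rho,4]$ with probability $r^{-1/2}/Z$, where $Z$ is the normalizing constant.
2. Travel along a random chord of scale $r$ about $b$.
3. Among $b$ and the points of the chord in $B(0,2)$, move to one with the largest reading. It becomes the anchor.

A probe takes time at most $11r$. The strategy only compares readings, and it uses neither $\alpha$ nor $\eta$.

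**Theorem 1.** *Let $\alpha\ge m-1$ and $0\le\eta\le\eta_0$. For every signal and every $\rho\in(0,R/2]$, one robot following Strategy 1 satisfies*
$$\mathbb E\,\tau\le CR,\qquad \mathbb P(\tau>t)\le Ce^{-ct/R}.$$
*The same holds if the sources have individual exponents in $[m-1,\alpha]$. In particular, $T_{\rm ran}\asymp R$.*

*Proof.* Normalize $\sum_ja_j=1$. Then $U\ge3^{-\alpha}$ on $B(0,2)$, and $U\le1$ outside it. Until the mission ends, the distance from the anchor $b$ to each source lies in $(\rho,3]$.

Set $r_*=3(2/U(b))^{1/\alpha}$. The sources farther than $r_*$ from $b$, if there are any, contribute at most $(3/r_*)^\alpha=U(b)/2$ to $U(b)$. Rounding the distance of every other source up to a dyadic number gives
$$\sum_{r\le2r_*}W(r)\ge2^{-\alpha-1}U(b), \tag{5}$$
where the sum is over the scales used by the strategy.

Take $\lambda=2(1+\eta)3^\alpha U(b)\ge2$. A point where $U\ge\lambda$ lies in $B(0,2)$ and has a reading of at least $2\sigma(b)$. By Lemma 3 and (5), the next probe ends the mission or doubles the anchor's reading with probability at least
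$$\sum_{r\le2r_*}\frac{r^{-1/2}}Z\,\frac{cW(r)}\lambda\ \ge\ \frac c{Z\,r_*^{1/2}}\ \ge\ \frac cZ\,\sigma(b)^{1/(2\alpha)}.$$

The anchor's reading never decreases. Hence, for each $q\ge0$, the expected number of probes begun with $2^q\le3^\alpha\sigma(b)<2^{q+1}$ is at most $CZ\,2^{-q/(2\alpha)}$. Summing over $q$, the expected total number of probes is at most $CZ$.

The scales are independent, with mean $Z^{-1}\sum_rr^{1/2}\le C/Z$. Wald's identity now gives $\mathbb E\tau\le C_0$ for a constant $C_0$.

This bound holds from every anchor in $B(0,2)$, and a probe lasts at most $44$. By Markov's inequality, each time interval of length $2C_0+44$ ends the mission with conditional probability at least $1/2$. This proves the tail bound. The lower bound on $T_{\rm ran}$ is in (2). ∎

*Remark 1 (Resilience).* If every robot runs Strategy 1 on its own, no communication is needed. The bound survives the loss of all robots but one, provided that the losses are independent of the random choices.

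*Remark 2 (Unknown range).* Suppose that the sources lie within an unknown distance $R\ge2\rho$ of the base. Try balls about the base of radii $2\rho,4\rho,\dots$. Run Strategy 1 for each, for a multiple of the radius large enough that a correct guess fails with probability at most $1/4$. The costs double while the failure probabilities fall by a factor of four, so the expected time remains $O(R)$.

## IV. The trade-off between precision, swarm size and time

Let $0<\alpha<m-1$, and set
$$\beta=m-1-\alpha>0,\qquad d=m-\tfrac12 .$$

To profit from a small $\eta$, the robots must notice a faint source on top of a strong, sloping background. In [1], weighted readings split into a gradient term and a remainder, and the deployment is designed to make the remainder small. Here we use weights that cancel the smooth part of the field, and we follow the remainder.

Dividing all readings by the first one, we assume that $\sigma(p_0)=1$. Then
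$$(1+\eta_0)^{-1}\le\mu(\mathbb R^m)\le3^\alpha. \tag{6}$$

### A. Detecting a concentration of sources

Progress will be measured by
$$\mathcal M(x)=\sup_{r>0}r^{-d}\mu(B(x,r)).$$
The supremum is attained whenever $x$ is not a source. A *progression* is a list of collinear points $x,x+v,\dots,x+mv$ with $v\ne0$, none of which is a source. We write
$$\Delta_vg(x)=\sum_{i=0}^m(-1)^{m-i}\binom mi g(x+iv).$$

**Lemma 4 (Diffuse sources give a smooth field).** *There is a constant $C_1$ with the following property. If $\mathcal M\le\Phi$ at all points of a progression, then $U\le C_1\Phi^{\alpha/d}$ at these points, and*
$$|\Delta_vU(x)|\le C_1\Phi\|v\|^{d-\alpha}.$$

*Proof.* Consider a point where $\mathcal M\le\Phi$. Summing over dyadic shells and using $d>\alpha$, the sources within distance $t$ contribute at most $C\Phi t^{d-\alpha}$ to $U$ there. By (6), the others contribute at most $3^\alpha t^{-\alpha}$. Taking $t=\Phi^{-1/d}$ proves the first claim.

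By the same shell estimate, the sources in $B(x,2m\|v\|)$ contribute at most $C\Phi\|v\|^{d-\alpha}$ at each point of the progression. Any other source $y_j$ contributes at most $Ca_j\|v\|^m\|x-y_j\|^{-\alpha-m}$ to $|\Delta_vU(x)|$. Since $\alpha+m>d$, these terms also sum to at most $C\Phi\|v\|^{d-\alpha}$. ∎

**Definition 3.** A progression is a *$\Phi$-witness* if one of its readings exceeds $(1+\eta)C_1\Phi^{\alpha/d}$, or if
$$|\Delta_v\sigma(x)|>C_1\big(\Phi\|v\|^{d-\alpha}+2^m\eta\,\Phi^{\alpha/d}\big).$$

A robot can check this along a chord that it has traveled. By (1), $|\Delta_v\sigma-\Delta_vU|$ is at most $2^m\eta$ times the largest value of $U$ on the progression. This has two consequences.

First, by Lemma 4, **every $\Phi$-witness contains a point where $\mathcal M>\Phi$**. The errors can never produce a false witness.

Second, with $C_2=2^m(2+\eta_0)C_1$, a progression is a $\Phi$-witness whenever
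$$|\Delta_vU(x)|>C_2\big(\Phi\|v\|^{d-\alpha}+\eta\,\Phi^{\alpha/d}\big). \tag{7}$$
Indeed, if the first test in Definition 3 fails, then $U\le(1+\eta)C_1\Phi^{\alpha/d}$ on the progression, and (7) implies the second test.

The weights in $\Delta_v$ have both signs, so the surrounding sources might cancel the signature of a cluster. The next result excludes this.

**Lemma 5 (A cluster cannot be masked).** *There are $\kappa\ge1$ and $\theta>0$, depending only on $m$ and $\alpha$, with the following property. Suppose that $M=\mu(B(y,s))>0$, that*
$$\mu(B(y,ts))\le t^dM\qquad\text{for all }t\ge1,$$
*and that $B(y,\kappa s)\subset B(b,2r)$. Then, with probability at least $\theta(\kappa s/r)^{m-1}$, a random chord of scale $r$ about $b$ contains a progression inside $B(y,\kappa s)$ with*
$$\|v\|\le s,\qquad|\Delta_vU(x)|>\theta Ms^{-\alpha}.$$

*Proof.* See Appendix A. ∎

### B. The cooperative strategy

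Set $R_q=3(1+\eta_0)^{1/d}\,2^{-q}$ and $\Phi_q=R_q^{-d}$.

**Strategy 2.** In stage $q=0,1,\dots$, the team shares at most $m+1$ anchors. Initially, the only anchor is $p_0$. Each stage repeats the following *round*.

1. For every anchor and every dyadic $r\in[\rho,6R_q]$, each robot travels along $\lceil(R_q/r)^{1/2}\rceil$ independent random chords of scale $r$ about that anchor.
2. If some chord contains a $\Phi_{q+1}$-witness, one such witness is broadcast. Its points become the anchors of stage $q+1$.

**Proposition 1 (Upper bound).** *With $R=1$, Strategy 2 satisfies $\mathbb E\tau\le C(1+\eta\rho^{-\beta}/N)$ for every signal. It has $O(\log(1/\rho))$ stages.*

*Proof.* In stage $q$, some anchor $b$ satisfies $\mathcal M(b)\ge\Phi_q$. This follows from (6) for $q=0$, and from the first property of witnesses afterwards. Thus $\mu(B(b,r_0))\ge(r_0/R_q)^d$ for some $r_0$.

The anchor has been visited, so $r_0>\rho$ unless the mission is over. By (6), $r_0\le3R_q$. This bounds the number of stages. Rounding $r_0$ up, we obtain a dyadic $r\in[\rho,6R_q]$ with
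$$\mu(B(b,r))\ge2^{-d}\Phi_qr^d. \tag{8}$$

Put $Q=\eta(R_q/\rho)^\beta$. Call a chord *successful* if it passes within $\rho$ of a source or contains a $\Phi_{q+1}$-witness. We claim that the success probabilities of one robot's chords in one round sum to at least $c/(1+Q)$.

*Step 1: a visible cluster around each source.* Fix $A=\max\{2^dC_2/\theta,(3\kappa)^d\}$, and let
$$H(s)=A\big(\Phi_qs^d+\eta\,\Phi_q^{\alpha/d}s^\alpha\big).$$
For each source, let $s_j$ be the largest $s$ such that $\mu(B(y_j,s))\ge H(s)$. It exists and is positive, because $\mu$ is finite and has an atom at $y_j$. By maximality and the continuity of $H$,
$$\mu(B(y_j,s_j))=H(s_j),\qquad\mu(B(y_j,s))\le H(s)\quad\text{for }s\ge s_j. \tag{9}$$

Since $H(ts)\le t^dH(s)$ for $t\ge1$, the ball $B(y_j,s_j)$ satisfies the growth condition of Lemma 5. Any progression supplied by that lemma has
$$|\Delta_vU(x)|>\theta A\big(\Phi_qs_j^{d-\alpha}+\eta\,\Phi_q^{\alpha/d}\big).$$
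By (7) and the choice of $A$, it is a $\Phi_{q+1}$-witness. Moreover, $A\Phi_qs_j^d\le3^\alpha$ by (6), and therefore $\kappa s_j\le R_q$.

*Step 2: one large cluster.* Suppose that $\kappa s_j>r$ for some $y_j\in B(b,r)$. Round $\kappa s_j$ up to a dyadic number $r'$. Then $\rho\le r'\le2R_q$ and $B(y_j,\kappa s_j)\subset B(b,2r')$. By Lemma 5, a chord of scale $r'$ about $b$ succeeds with probability at least $c$. The claim holds in this case.

*Step 3: only small clusters.* Otherwise, $t_j=\max\{\kappa s_j,\rho\}\le r$ for every source in $B(b,r)$. Consider a chord of scale $r$ about $b$. If $\kappa s_j\ge\rho$, let $E_j$ be the event of Lemma 5. If not, let $E_j$ be the event that the chord meets $B(y_j,\rho)$. Each $E_j$ implies success and has probability at least $c(t_j/r)^{m-1}$.

Summing (9) over the radii $s=t_j,2t_j,4t_j,\dots$ up to $4r$ gives
$$\sum_{y_l\in B(b,r)}a_l\max\{\|y_j-y_l\|,t_j\}^{1-m}\le C\sum_ss^{1-m}H(s)\le C\big(\Phi_qr^{1/2}+\eta\,\Phi_q^{\alpha/d}\rho^{-\beta}\big).$$
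Apply Lemma 2 with weights $a_j$ and radii $t_j$. By (8), the chord succeeds with probability at least
$$\frac{c\,\Phi_qr^{1/2}}{\Phi_qr^{1/2}+\eta\,\Phi_q^{\alpha/d}\rho^{-\beta}}=\frac c{1+Q(R_q/r)^{1/2}}.$$
Each robot travels along $\lceil(R_q/r)^{1/2}\rceil$ such chords, which proves the claim.

*Step 4: total time.* The chords are independent, so a round fails with probability at most $\exp(-cN/(1+Q))$. The expected number of rounds in stage $q$ is therefore at most $C(1+Q/N)$.

For $q\ge1$, the anchors lie on one chord of the previous stage. By induction, the anchors and the robots are within $CR_q$ of each other. A round thus takes time at most
$$CR_q+C\sum_rr\lceil(R_q/r)^{1/2}\rceil\le CR_q.$$
Consequently,
$$\mathbb E\tau\le C\sum_{q\ge0}R_q\Big(1+\frac{\eta(R_q/\rho)^\beta}N\Big)\le C\Big(1+\frac{\eta\rho^{-\beta}}N\Big).\qquad∎$$

### C. Optimality

Fix a smooth function $\varphi\ge0$, not identically zero, with support in $B(0,1)$. For $0<\alpha<m$, define
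$$f(x)=\int\varphi(y)\|x-y\|^{-\alpha}\,dy\asymp(1+\|x\|)^{-\alpha}. \tag{10}$$
A lattice of weak sources imitates this smooth field.

**Lemma 6 (A nearly invisible lattice).** *Let $\rho\le h\le1$ and $\xi\in[0,1)^m$. Place a source of strength $h^m\varphi(y)$ at each $y\in h(\mathbb Z^m+\xi)$ with $\varphi(y)>0$. There is a constant $C_3$ such that, at every point at distance at least $\rho$ from the sources,*
$$|U-f|\le C_3h^m\rho^{-\alpha}f.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let $0<\alpha<m-1$. Uniformly in $0\le\eta\le\eta_0$, $0<\rho\le R/2$ and $N\ge1$,*
$$T_{\rm ran}\asymp R\left(1+\frac\eta N\Big(\frac R\rho\Big)^{m-1-\alpha}\right).$$

*Proof.* The upper bound is Proposition 1. For the lower bound, define $h$ by $h^m=c_0\bar\eta\rho^\alpha$, where $c_0=\min\{1,1/(3C_3)\}$. Let $t=c_1\bar\eta\rho^{-\beta}/N$, with a small constant $c_1$ chosen below. If $h<\rho$ or $t<1/2$, then $\eta\rho^{-\beta}/N\le C$, and (2) suffices. Assume otherwise.

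Run any randomized strategy on the field $(1+\bar\eta/3)f$ until time $t$, and let $\Gamma$ be the union of its paths. Choose $\xi$ uniformly and independently. By (3), the expected number of lattice points in $\Gamma_\rho$ is
$$h^{-m}\,\mathbb E|\Gamma_\rho|\le CNt\rho^{m-1}h^{-m}=Cc_1/c_0 .$$
Choose $c_1$ so that this is at most $1/2$. Then there is a fixed $\xi$ for which $\Gamma_\rho$ contains no lattice point with probability at least $1/2$.

For this $\xi$, Lemmas 6 and 1 give a signal that equals $(1+\bar\eta/3)f$ wherever the distance to the sources is at least $\rho$. When $\Gamma_\rho$ contains no source, causality forces the robots to follow the same paths in this signal, so $\tau>t$. Hence $\mathbb E\tau\ge t/2$. Together with (2), this proves the lower bound. ∎

*Remark 3 (Robot losses and unicycles).* Strategy 2 has no leader and does not use $N$. If a fixed set of $N'$ robots keeps operating and the others may stop at any time, the bound holds with $N'$ in place of $N$.

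In the plane, Strategies 1 and 2 also apply to unit-speed unicycles with turning radius at most $\rho$. Two poses at distance $\ell$ can be joined in time $\ell+C\rho$, and every chord has length at least $4\rho$. The time therefore grows by at most a constant factor.

## V. Source seeking with deterministic strategies

The controllers in [1]–[3] are deterministic. We now determine when randomization can be avoided. The critical exponent requires a separate construction.

**Proposition 2 (Critical decay).** *Let $R=1$, $\alpha=m$ and $\eta>0$. There are $\gamma,\rho_0>0$, depending only on $m$ and $\eta$, such that $T_{\rm det}\ge(2\rho)^{-\gamma}/N$ for all $\rho\le\rho_0$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Fix $\eta>0$. With constants depending only on $m$, $\alpha$ and $\eta$:*

*(i) if $\alpha>m$, then $T_{\rm det}\asymp R$;*

*(ii) if $\alpha=m$, then $T_{\rm det}\ge cR\big(1+(R/\rho)^\gamma/N\big)$ for some $\gamma>0$;*

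*(iii) if $0<\alpha<m$, then $T_{\rm det}\asymp R\big(1+(R/\rho)^{m-1}/N\big)$.*

*Proof.* (i) Normalize $\sigma(p_0)=1$, so that $\mu(\mathbb R^m)\le3^\alpha$. One robot proceeds in stages, and begins stage $q$ at an anchor $b$ with $\sigma(b)\ge2^q$. In this proof, set
$$R_q=3\big(2^{1-q}(1+\eta)\big)^{1/\alpha},\qquad r_j=2^{-j}R_q\quad(j\ge0).$$
The sources outside $B(b,R_q)$ contribute at most $2^{q-1}/(1+\eta)\le U(b)/2$. Hence, unless the mission is over,
$$\sum_{j:\,r_j>\rho}r_j^{-\alpha}\mu(B(b,r_j))\ge c\,2^q .$$
For some such $j$, it follows that $\mu(B(b,r_j))\ge c\,2^qr_j^\alpha/(j+1)^2$.

For every $j$ with $r_j>\rho$, divide the cube of side $2r_j$ centered at $b$ into $n_j^m$ equal cells, and visit all their centers. Here $n_j=\lceil(A(j+1)^2)^{1/(\alpha-m)}\rceil$, with $A$ a large constant. For the index found above, one cell carries at least a fraction $n_j^{-m}$ of $\mu(B(b,r_j))$. At its center,
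$$\sigma\ge c\,2^qn_j^{\alpha-m}/(j+1)^2\ge cA\,2^q\ge2^{q+1}.$$
The best center becomes the next anchor. The stage takes time at most $C\sum_jr_jn_j^{m-1}\le CR_q$. The mission is over once $R_q\le\rho$, and $\sum_qR_q\le C$.

(ii) Combine Proposition 2 with (2).

(iii) The upper bound is in (2). Let $t=\varepsilon\rho^{1-m}/N$, where $\varepsilon>0$ is a small constant. If $t<1/2$, then (2) also gives the lower bound. Otherwise, run the strategy until time $t$ on $(1+\bar\eta/3)f$, with $f$ as in (10). By (3), the union $\Gamma$ of the paths satisfies $|\Gamma_{2\rho}|\le C\varepsilon$.

Delete from $\varphi(y)\,dy$ the part that lies in $\Gamma_{2\rho}$. Among sets of a given volume, the integral of $\|x-y\|^{-\alpha}$ is largest on a ball centered at $x$. The deletion therefore lowers $f$ by at most $C\varepsilon^{1-\alpha/m}$ on $B(0,2)$. Outside that ball, it lowers $f$ by at most $C\varepsilon\|x\|^{-\alpha}$. For small $\varepsilon$, the relative change is everywhere at most $\bar\eta/4$.

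The remaining measure is supported at distance at least $2\rho$ from the compact set $\Gamma$. We can thus replace it by finitely many atoms in its support, with an arbitrarily small change of its field on $\Gamma$. Lemma 1 gives a signal that equals $(1+\bar\eta/3)f$ on $\Gamma$. In this signal the robots follow the same paths, and $\tau>t$. ∎

## VI. Consequences for physical signals

*Example 1 (Radiation and radio in space).* For $m=3$, $\alpha=2$ and fixed $\eta>0$,
$$T_{\rm ran}\asymp R,\qquad T_{\rm det}\asymp R+\frac{R^3}{N\rho^2}.$$
A deterministic swarm needs on the order of $(R/\rho)^2$ robots to match one randomized robot. The inverse-square law is also the slowest power-law decay in space for which one robot has a linear guarantee.

*Example 2 (Steady diffusion in space).* For $m=3$ and $\alpha=1$,
$$T_{\rm ran}\asymp R+\frac{\eta R^2}{N\rho}.$$
Linear time is possible exactly when $N$ is at least of order $\eta R/\rho$. The upper bound covers unknown inhomogeneous media with known ellipticity bounds. Indeed, the fundamental solution of a symmetric, uniformly elliptic operator in divergence form is continuous off its pole and comparable to $1/r$ [18].

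*Example 3 (Ground robots).* For $m=2$, Strategy 1 has linear expected time for every $\alpha\ge1$. For fixed $N$ and $\eta>0$, deterministic strategies achieve linear time when $\alpha>2$, but not for the inverse-square law itself.

## VII. Conclusion

We have determined the order of the optimal expected time to reach one of arbitrarily many power-law sources under bounded relative errors, for every exponent and every dimension $m\ge2$. For a fixed team and a fixed positive error, linear time is possible with randomization exactly when $\alpha\ge m-1$, and without it exactly when $\alpha>m$. Below the first threshold, precision and swarm size can be exchanged at a linear rate.

These are worst-case statements, and the hard instances consist of many weak sources. The model ignores obstacles, collisions and communication delays, and the constants are not optimized. Two questions remain open: the exact deterministic exponent for $\alpha=m$, and whether the order in Theorem 2 can be attained without communication.

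## Appendix

### A. Proof of Lemma 5

Let $k(x)=\|x\|^{-\alpha}$. Let $\mathcal F$ be the set of nonnegative Radon measures $\nu$ with
$$\nu(B(0,1))\ge1,\qquad\nu(B(0,t))\le t^d\quad\text{for all }t\ge1.$$
This set is compact and metrizable in the vague topology. For $\nu\in\mathcal F$ and almost every $(x,v)$ with $\|v\|\le1$, define
$$X_\nu(x,v)=\int\Delta_vk(x-y)\,d\nu(y).$$

*Continuity.* Let $D_l=B(0,l)\times B(0,1)$. Since $\alpha<m$, the map $y\mapsto\Delta_vk(x-y)$ is continuous from $\mathbb R^m$ into $L^1(D_l)$. Its norm is $O(\|y\|^{-\alpha-m})$ at infinity. Because $\alpha+m>d$, large $y$ contribute uniformly little on $\mathcal F$.

On a compact set of $y$, a partition of unity approximates this map uniformly by finite sums of continuous scalar functions times fixed elements of $L^1(D_l)$. Hence $\nu\mapsto X_\nu$ is continuous from $\mathcal F$ into $L^1(D_l)$.

*Nonvanishing.* Suppose that $X_\nu=0$ almost everywhere. Then $(\Delta_vk)*\nu=0$ for almost every $v\in B(0,1)$. The function $\Delta_vk$ is integrable, and its Fourier transform is a nonzero multiple of
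$$(e^{\mathrm i v\cdot\zeta}-1)^m\|\zeta\|^{\alpha-m}.$$
This is smooth and nonzero on $O_v=\{\zeta:v\cdot\zeta\notin2\pi\mathbb Z\}$.

Every Schwartz function $g$ whose transform has compact support in $O_v$ can therefore be written as $g=\psi*\Delta_vk$, with $\psi$ Schwartz. Since $|\psi|*|\Delta_vk|=O((1+\|x\|)^{-\alpha-m})$, Fubini's theorem applies and gives $g*\nu=0$. Thus the tempered distribution $\hat\nu$ vanishes on $O_v$.

These sets cover $\mathbb R^m\setminus\{0\}$. So $\hat\nu$ is supported at the origin, and $\nu$ has a nonnegative polynomial density. Since $d<m$, the growth condition forces this density to vanish. This contradicts $\nu(B(0,1))\ge1$.

*Uniformity.* The sets
$$\big\{\nu\in\mathcal F:\ \big|\{|X_\nu|>1/l\}\cap D_l\big|>1/l\big\},\qquad l=1,2,\dots,$$
are open and increasing, and they cover $\mathcal F$. By compactness, one of them equals $\mathcal F$. Fix that $l$ and put $\kappa=l+m$.

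*From pairs to chords.* Translate and rescale so that $y=0$, $s=1$ and $M=1$. Then $\mu\in\mathcal F$ and $X_\mu=\Delta_vU$. Call a pair $(x,v)$ in the interior of $D_l$ *good* if it defines a progression with $|\Delta_vU(x)|>1/l$. Good pairs form an open set of measure greater than $1/l$, and their progressions lie in $B(0,\kappa)$.

Write $v=te$ and $x=z+ue$, with $\|e\|=1$ and $z\perp e$. Then $dx\,dv=t^{m-1}\,dt\,du\,dz\,de$, where $0<t\le1$ and $|u|\le l$. Hence the oriented lines $(e,z)$ that carry a good pair have $dz\,de$-measure at least $1/(2l^2)$.

The line of a random chord is distributed according to $dz\,de$, normalized on the lines that meet $B(b,2r)$. These lines have total measure $Cr^{m-1}$. Undoing the scaling and taking $\theta$ small proves the lemma. ∎

### B. Proof of Lemma 6

For a smooth, compactly supported $g$, Poisson summation and integration by parts give
$$\Big|h^m\sum_{y\in h(\mathbb Z^m+\xi)}g(y)-\int g\Big|\le\sum_{\zeta\in\mathbb Z^m\setminus\{0\}}|\hat g(2\pi\zeta/h)|\le Ch^{m+1}\|D^{m+1}g\|_{L^1}. \tag{11}$$

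If $\|x\|\ge2$, apply (11) to $g(y)=\varphi(y)\|x-y\|^{-\alpha}$. The error is at most $Ch^{m+1}\|x\|^{-\alpha}$, which suffices by (10).

If $\|x\|<2$, split $g$ with a smooth cutoff at scale $h$. The inner part is supported in $B(x,2h)$, and the outer part vanishes on $B(x,h)$. The derivatives of order $m+1$ of the outer part are bounded by $C\|x-y\|^{-\alpha-m-1}$. By (11), its error is at most $Ch^{m-\alpha}$.

The inner part has integral at most $Ch^{m-\alpha}$. Its lattice sum involves at most $C$ sources, each contributing at most $Ch^m\rho^{-\alpha}$. Since $\rho\le h$, the total error is at most $Ch^m\rho^{-\alpha}$. Finally, $f\ge c$ on $B(0,2)$. ∎

### C. Proof of Proposition 2

For $\alpha=m$, deleting a thin tube can remove a constant fraction of the field. We restore it with finitely many layers of sources, each closer to the paths than the last. In this proof, $c$ and $C$ depend only on $m$.

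*Setup.* Let $q$ and $A\ge4$ be large integers, chosen below, and let $\rho$ be small in terms of them. Define $w_1>\dots>w_q=2\rho$ by $w_{l+1}=w_l^A$. Let $J_l=\log(1/w_l)$, and let $\omega$ be the area of the unit sphere. Set
$$k_l(z)=\frac{\max\{\|z\|,w_l\}^{-m}}{\omega J_l},\qquad\phi(x)=\max\{1-\|x\|,0\},\qquad f=k_1*\phi .$$

On $B(0,2)$ we have
$$f\ge c\,(\phi+1/J_1). \tag{12}$$
Indeed, $f\ge c/J_1$ there, which settles the case $\phi(x)<2\sqrt{w_1}$. Otherwise, integrating over $B(x,\phi(x)/2)$ gives $f(x)\ge\phi(x)/4$.

Put $t=w_1^{-1/4}/N$. By (2), we may assume $t\ge1/2$. Run the strategy on $(1+\bar\eta/3)f$ until time $t$, and let $\Gamma$ be the union of its paths. By (3), and because $m-5/4>m/4$,
$$|\Gamma_{w_l}|\le Cw_l^{m-5/4}\le|B(0,w_l^{1/4})|. \tag{13}$$

*The layers.* For $0\le g\le\phi$, let $P_lg=k_l*(g\mathbf 1_{\mathbb R^m\setminus\Gamma_{w_l}})$. On $\Gamma$, the truncation of $k_l$ has no effect. There, $P_lg$ is the power-law field of a nonnegative measure in $B(0,1)$ at distance at least $2\rho$ from $\Gamma$. Define
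$$e_1=f-P_1\phi,\qquad g_l=\min\{\phi,\max\{e_l,0\}\},\qquad e_{l+1}=e_l-P_{l+1}g_l .$$
Then $f-e_q$ is also the field of such a measure on $\Gamma$. Since $\|\nabla k_l\|_{L^1}\le1/w_l$, both $e_l$ and $g_l$ are Lipschitz with constant $2/w_l$.

*The first residual.* We have $e_1=k_1*(\phi\mathbf 1_{\Gamma_{w_1}})$ and $\phi(y)\le\phi(x)+\|x-y\|$. By (13), comparison with a ball centered at $x$ gives, on $B(0,2)$,
$$0\le e_1\le\Big(\frac34+\frac1{mJ_1}\Big)\phi+\frac{w_1^{1/4}}{J_1}\le\phi+Cw_1^{1/4}f. \tag{14}$$

*The effect of one layer.* We claim that, on $\Gamma\cap B(0,2)$,
$$\tfrac14g_l-\tfrac CAf\le P_{l+1}g_l\le g_l+\tfrac CAf. \tag{15}$$

Fix $x$ in this set, and split the integral at $\|x-y\|=w_l$. Since $g_l(y)\le\phi(x)+\|x-y\|$, the outer part is at most $C(\phi(x)J_l+1)/J_{l+1}$. In the inner part, replacing $g_l(y)$ by $g_l(x)$ costs at most $2/J_{l+1}$. By (12), both quantities are at most $Cf(x)/A$.

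It remains to integrate $k_{l+1}(x-y)$ over $B(x,w_l)\setminus\Gamma_{w_{l+1}}$. The result is at most $1$, because $B(x,w_{l+1})$ has been removed. By (13), it is at least
$$\frac{\log\big(w_l/w_{l+1}^{1/4}\big)}{J_{l+1}}=\frac14-\frac1A .$$
Since $g_l\le Cf$, this proves (15).

*Conclusion.* Let $\delta=C(1/A+w_1^{1/4})$. The map $e\mapsto e-\frac14\min\{\phi,\max\{e,0\}\}$ is increasing and $1$-Lipschitz, and $e_l-g_l\ge\min\{e_l,0\}$. Induction from (14) and (15) therefore gives
$$-l\delta f\le e_l\le(3/4)^{l-1}\phi+l\delta f\qquad\text{on }\Gamma\cap B(0,2).$$

Outside $B(0,2)$ we have $f\asymp\|x\|^{-m}/J_1$. There, $0\le e_1\le C|\Gamma_{w_1}|f$ and $0\le P_{l+1}g_l\le Cf/A$. On all of $\Gamma$, it follows that
$$|e_q|\le C\big((3/4)^q+q\delta\big)f .$$

Choose $q$, then $A$, and then $\rho_0$ so that this is at most $\bar\eta f/4$ for $\rho\le\rho_0$. Replace the measure by finitely many atoms and apply Lemma 1, as in the proof of Theorem 3(iii). For the resulting signal,
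$$\tau>t=(2\rho)^{-\gamma}/N,\qquad\gamma=A^{1-q}/4.\qquad∎$$
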